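# Clustering Correlated Variables: Can an Efficient Algorithm Beat Linkage?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ variables form clusters of about $m$ variables each, with a weak correlation $\rho$ inside clusters. Linkage algorithms recover the clusters from $O(\rho^{-2}\log N)$ observations, and exhaustive search needs $m$ times fewer. Evidence that this gap is unavoidable has been limited to restricted classes of algorithms and to physics heuristics. We derive it for all polynomial-time algorithms from the planted clique conjecture. For polynomially scaling parameters with $m\le N^{1/5-\varepsilon}$ and $\rho\le m^{-4-\varepsilon}$, no efficient algorithm labels a constant fraction of the variables correctly from $o(\rho^{-2}/\log N)$ observations. The partite form of the conjecture extends this to $m\le N^{1/4-\varepsilon}$. The reduction also gives hardness for equal-weight spherical Gaussian mixtures, planted colouring and the balanced stochastic block model.

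## 1 Introduction

Variable clustering is the task of grouping the coordinates of a random vector so that coordinates in a group move together. The usual approach estimates all pairwise correlations from $T$ observations and runs a linkage algorithm on them. It succeeds once every correlation is estimated to within half the contrast between clusters [Marti et al., 2016]. With $K$ clusters of size $m=N/K$ and contrast $\rho\lesssim 1/m$, this takes $T\asymp\rho^{-2}\log N$.

A method that pools the members of a cluster could need much less. Bunea et al. [2016; 2020] prove a minimax lower bound of order $\log N/(m\rho^2)$ and give a semidefinite program that succeeds at order $\max(K,\log N)/(m\rho^2)$. This leaves open what can be done efficiently when $K$ is large.

A computational barrier is expected. It was conjectured for Gaussian mixtures by Lesieur et al. [2016] and for block models of graphs by Chen and Xu [2016]. Even et al. [2024; 2025] show that exact $K$-means attains the statistical rate for mixtures, while low-degree polynomials need, in our notation, $T\gtrsim\rho^{-2}\min(1,K/m)$ up to logarithms.

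Lower bounds against *all* efficient algorithms are usually obtained by reduction from planted clique. Such reductions are known for a single hidden block [Berthet and Rigollet, 2013; Ma and Wu, 2015; Hajek et al., 2015] and for two very unequal communities [Brennan and Bresler, 2020]. The closest result is that of Kothari et al. [2023], who study many disjoint planted cliques. They give a reduction when a constant fraction of the vertices is left uncovered, and a low-degree bound when the cliques cover every vertex. To our knowledge, no reduction from planted clique to a full, balanced partition was known in any of these models. The difficulty is that a reduction must place every background vertex in a cluster without knowing which vertices are background.

In this work we overcome this difficulty by letting the reduction plant a complete partition that it knows. It then rearranges the edges of the hidden clique into new clusters that exactly cover some of the known ones. The data now contain two partitions with symmetric roles, so an algorithm has no reason to prefer the known one. Using two interchangeable solutions recalls the witness-hiding argument of Feige and Shamir [1990].

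For $m=N^{\alpha+o(1)}$ and $\rho=N^{-\beta+o(1)}$, with $0<\alpha<1/5$ and $\beta>4\alpha$, we obtain the following picture.

| Observations | Outcome |
|---|---|
| $T\ge C\rho^{-2}\log N/m$ | exhaustive search recovers the partition |
| $T=o(\rho^{-2}/\log N)$ | every efficient method has vanishing accuracy, assuming planted clique |
| $T\ge C\rho^{-2}\log N$ | linkage recovers the partition |

The middle row is our contribution (Theorem 2 and Corollary 1). In this range, linkage is optimal among efficient methods up to a factor of order $\log^2N$.

## Notations

- $N$ is the number of variables, $T$ the number of observations, $K$ the number of labels, and $m=N/K$.
- A graph is identified with its adjacency matrix, which has zero diagonal.
- For $z\in[K]^N$, the graph $A_z$ joins distinct $i,i'$ when $z_i=z_{i'}$.
- $\mathsf G_q(A)$ is the law of the graph obtained from $A$ by adding each missing edge independently with probability $q$.
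- $\mathsf N_\rho(A)$ is the law of a matrix with $T$ independent $\mathcal N(0,I+\rho A)$ columns. By convention the matrix is zero if $I+\rho A$ is not positive semidefinite.
- When $A$ is random, both symbols denote the corresponding mixtures.
- $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and TV is total variation distance.
- Limits are taken as $N\to\infty$, and "with high probability" means with probability $1-o(1)$.

## 2 The Correlation Block Model

### 2.1 Variables, mixtures and graphs

**Definition 1 (Correlation block model).** Draw $z_1,\dots,z_N$ independently and uniformly from $[K]$, and observe $X\sim\mathsf N_\rho(A_z)$.

Equivalently, row $i$ of $X$ is
$$X_i=\sqrt\rho\,F_{z_i}+\sqrt{1-\rho}\,\xi_i, \tag{1}$$
where the $F_v$ and $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^T$. This is a special case of the $G$-latent and $G$-block models of Bunea et al. [2020], so lower bounds apply to those models. Given the $F_v$, it is also a sample of $N$ points from an equal-weight mixture of $K$ spherical Gaussians.

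**Definition 2 (Planted colouring).** Draw $z$ as above and observe $G\sim\mathsf G_q(A_z)$, where $q\in(0,1)$ is constant.

The labels are then a proper colouring of the complement of $G$.

Throughout, $m=N^{\alpha+o(1)}$ for a constant $\alpha\in(0,1)$. By Chernoff's bound, all clusters have size $(1+o(1))m$ with high probability. We call a partition *balanced* if all its sizes lie in $[m/2,2m]$. The *accuracy* of an estimate $\hat z\in[K]^N$ is the fraction of correct labels, maximized over permutations of $[K]$.

### 2.2 Hardness assumptions

An *efficient* algorithm is a sequence of randomized algorithms of polynomial size and running time. As is customary in reductions to Gaussian problems, we allow real arithmetic and exact sampling of uniform and Gaussian variables.

We write $P\approx P'$ if, for every efficient test, the acceptance probabilities under $P$ and $P'$ differ by $o(1)$. This relation is transitive, is preserved by efficient maps, and holds whenever $\mathrm{TV}(P,P')\to0$.

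**Conjecture PC($\gamma$).** If $k\le n^{1/2-\Omega(1)}$, then on $n$ vertices $\mathsf G_\gamma(\emptyset)\approx\mathsf G_\gamma(\mathcal C)$, where $\mathcal C$ is a clique on a uniformly random set of $k$ vertices.

**Conjecture partite-PC($\gamma$).** The same holds when the vertices are divided into $k$ known equal parts and $\mathcal C$ has one independent uniform vertex in each part.

Here $\gamma\in(0,1)$ is a constant. The first statement is the standard planted clique conjecture, as formulated by Brennan et al. [2018]. The second comes from Brennan and Bresler [2020]. We treat two cases together:

- **Standard case:** $\alpha<1/5$, and the assumption is PC($\gamma$).
- **Partite case:** $\alpha<1/4$, and the assumption is partite-PC($\gamma$).

## 3 Clustering methods

The two rates in this section are not new. We prove them so that the gap is established within a single model.

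Fix a balanced $z$ and assume $m\rho\le1/2$. Put $\Sigma=I+\rho A_z$ and $\hat\Sigma=XX^\top/T$. Since $\|\Sigma\|\le2$, the Hanson–Wright inequality [Rudelson and Vershynin, 2013] gives, for symmetric $M$ and an absolute constant $c_0>0$,
$$\Pr\big(|\langle M,\hat\Sigma-\Sigma\rangle|\ge u\big)\le2\exp\Big(-c_0T\min\Big\{\frac{u^2}{\|M\|_F^2},\frac{u}{\|M\|}\Big\}\Big). \tag{2}$$
Below, $C$ is a sufficiently large absolute constant.

### 3.1 Linkage algorithms

A linkage is *space-conserving* if its value on two clusters lies between the smallest and largest dissimilarities across them. Single, complete and average linkage are examples. If every within-cluster dissimilarity is below every between-cluster one, such an algorithm, stopped at $K$ clusters, returns the true partition [Marti et al., 2016, Proposition 3].

**Proposition 1.** *If $T\ge C\rho^{-2}\log N$, every space-conserving linkage applied to $1-\hat\Sigma_{ij}$ recovers the partition with high probability.*

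*Proof.* By (2) and a union bound, all entries of $\hat\Sigma-\Sigma$ are smaller than $\rho/2$ in absolute value with high probability. The separation condition follows. ∎

### 3.2 Exhaustive search

**Proposition 2.** *If $T\ge C\rho^{-2}\log N/m$, then with high probability the true partition uniquely maximizes $\langle A_y,\hat\Sigma-\frac\rho2\mathbf 1\mathbf 1^\top\rangle$ over balanced partitions $y$.*

*Proof.* Suppose that $A_y$ and $A_z$ disagree on $e\ge1$ pairs, and let $M=A_z-A_y$. The score of $z$ exceeds that of $y$ by $\rho e+\langle M,\hat\Sigma-\Sigma\rangle$. We have $\|M\|_F^2=2e$ and $\|M\|\le4m$. By (2), the difference is nonpositive with probability at most $2\exp(-c_0T\rho^2e/2)$.

Call a variable bad if it lies in at least $m/8$ disagreeing pairs, and good otherwise. There are at most $16e/m$ bad variables. If two good variables share a cluster $V$ in one partition, their clusters in the other partition each miss fewer than $m/8$ elements of $V$. Those clusters intersect, so they coincide.

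The partitions therefore agree on the good variables. In particular, some variable is bad and $e\ge m/8$. We can specify $y$ by listing each bad variable with a representative of its cluster, chosen good when possible. This leaves at most $N^{48e/m}$ partitions for each $e$. A union bound over them and over $m/8\le e\le N^2$ concludes. ∎

## 4 Hiding a second partition

Fix a small constant $\eta>0$. In the standard case, require $5\alpha+3\eta<1$ and set $Q=1$. In the partite case, require $4\alpha+3\eta<1$ and set $Q=\lfloor m\rfloor$. In both cases put
$$k=\lceil m^2N^\eta\rceil,\qquad K_0=k\lceil kN^\eta/Q\rceil,\qquad n=K_0Q. \tag{3}$$
Then $n\sim k^2N^\eta$, so $k\le n^{1/2-\Omega(1)}$. For large $N$ we also have $K_0\le K$ and $n\le N$, and $N$ is polynomial in $n$.

### 4.1 The two-layer model

**Definition 3 (Two-layer labels).** Fix $S\subseteq[K]$ with $|S|=k$, and draw $z$ as before. If $z_i\notin S$, put $z_i'=z_i$. If $z_i\in S$, draw $z_i'$ uniformly from $S$, independently of everything else.

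We use four random graphs on $[N]$:

- $A^{=}$ is $A_z$ conditioned on $z_1=z_2$.
- $A^{\ne}$ is $A_z$ conditioned on $z_1\ne z_2$.
- $B^{=}$ is $A_z\cup A_{z'}$ conditioned on $z_1=z_2\in S$.
- $B^{\ne}$ is $A_z\cup A_{z'}$ conditioned on $z_1\ne z_2$ and $z'_1=z'_2$.

The last condition forces $z_1,z_2\in S$. Renaming labels shows that none of these laws depends on the choice of $S$.

**Proposition 3 (Exchange).** $\mathrm{TV}(B^=,B^{\ne})\le1/k$.

*Proof.* The pairs $(z_i,z_i')$ are independent, and the law of each is invariant under swapping its coordinates. Swapping $z$ and $z'$ leaves $A_z\cup A_{z'}$ unchanged. Hence $B^{\ne}$ also has the law of this graph conditioned on $z_1=z_2$ and $z_1'\ne z_2'$. That event is contained in $\{z_1=z_2\in S\}$ and has conditional probability $1-1/k$ within it. ∎

### 4.2 Cliques with two known vertices

Our *source graph* has vertex set $[K_0]\times[Q]$. In the partite case, the part of $(v,j)$ is $v\bmod k$. In both cases, the vertices of the planted clique have distinct first coordinates.

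Call $(1,1)$ and $(2,1)$ the *roots*. The *null source* is $\mathsf G_\gamma$ applied to the single edge between the roots. The *planted source* is $\mathsf G_\gamma(\mathcal C)$ with $\mathcal C$ conditioned to contain both roots.

**Proposition 4.** *Under the assumption of either case, the null and planted sources are indistinguishable in the sense of $\approx$.*

*Proof.* Join the roots, and draw their other edges independently with probability $\gamma$. Let $W$ be their common neighbourhood.

In the standard case, take an instance of the conjecture with $\lfloor\gamma^2n/2\rfloor$ vertices and clique size $k-2$. Place it in $W$ by a uniformly random injection. In the partite case, take an instance with $k-2$ parts of size $\lfloor\gamma^2n/(2k)\rfloor$. Inject these parts at random into the intersections of $W$ with the $k-2$ parts that contain no root. Chernoff's bound shows that there is enough room with high probability. Draw all remaining edges independently with probability $\gamma$.

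Up to this $o(1)$ failure probability, a null instance gives the null source. For a planted instance, condition on the edges at the roots. The non-root clique vertices are then uniform among the admissible sets inside $W$, exactly as in the planted source.

It remains to compare the two laws of the edges at the roots. Let $J$ be the number of non-root vertices shared by two independent copies of $\mathcal C$. The $\chi^2$-divergence of the planted law from the product law is
$$\mathbb E\,\gamma^{-2J}-1\le\Big(1+\frac{k}{\gamma^2(n-2)}\Big)^k-1=o(1).$$
Indeed, $J$ is binomial in the partite case. In the standard case it is hypergeometric, and its moment generating function is bounded by the corresponding binomial one. ∎

### 4.3 Scattering a clique

Let $\ell=\lceil7/\eta\rceil$ and $c=\ell^2$, and define
$$q=1-(1-\gamma^{1/c})^c. \tag{4}$$
The map $\gamma\mapsto q$ is a bijection of $(0,1)$. We define two efficient procedures, $\mathcal R^=$ and $\mathcal R^{\ne}$. Each takes a source graph and returns labels $z$ and a graph $G^\circ$ on $[N]$.

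1. **Labels and colours.** For each $i\in[N]$, draw a label $z_i\in[K]$ and colours $\chi_1(i),\dots,\chi_Q(i)\in[k]$, all independent and uniform. In $\mathcal R^=$, condition on $z_1=z_2=1$. In $\mathcal R^{\ne}$, condition on $z_1=1$, $z_2=2$ and $\chi_1(1)=\chi_1(2)$.

2. **Wiring.** For $v\ne v'$, link the source pair $\{(v,j),(v',j')\}$ to every variable pair $\{i,i'\}$ such that
$$z_i=v,\qquad z_{i'}=v',\qquad\chi_j(i)=\chi_{j'}(i').$$
If a pair of either kind has more than $c$ links, abort with an arbitrary output.

3. **Cloning.** For each source pair, draw $c$ independent Bernoulli($\gamma^{1/c}$) bits, conditioned on their product being the edge indicator of that pair. Send a different bit along each of its links.

4. **Output.** Each variable pair pads the bits it received to a list of $c$ bits, using fresh Bernoulli($\gamma^{1/c}$) bits. It is an edge of $G^\circ$ if the list contains a one.

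Step 3 is an instance of the graph cloning of Brennan et al. [2019].

For later use, the procedures also divide the variables into *batches*. Each variable with $z_i>K_0$ is a batch by itself. The others are grouped by colour in the standard case, and form one batch in the partite case.

**Proposition 5.** *Each procedure aborts with probability $o(1)$.*

*Proof.* First omit the conditioning in Step 1. The links of a fixed source pair form a bipartite graph on variables. A bipartite graph with more than $\ell^2$ edges has more than $\ell$ non-isolated vertices on one side. Choosing one edge at each of $\ell$ of them gives a forest with $\ell$ edges and $s\le2\ell$ vertices.

There are $O(1)$ shapes of such forests, and at most $N^s$ placements of each. A placement has the required labels with probability $K^{-s}$. Since it has no cycle, its colour equalities hold with probability $k^{-\ell}$. The source pair therefore has more than $c$ links with probability $O((m^2/k)^\ell)=O(N^{-7})$.

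Given $z$, the links of a fixed variable pair form a bipartite graph on two copies of $[Q]$. The same argument gives the bound $O((Q^2/k)^\ell)=O(N^{-7})$.

There are at most $N^2$ pairs of each kind. The events conditioned on in Step 1 have probability at least $K^{-2}k^{-1}\ge N^{-3}$. The probability of aborting is thus $O(N^{-2})$. ∎

**Proposition 6 (Output of the reduction).** *Up to TV error $o(1)$, there is a random graph $H$, edge-disjoint from $A_z$, such that $G^\circ\sim\mathsf G_q(H)$ conditionally on $H$, $z$ and the batches. The law of $A_z\cup H$ is as follows.*

| | null source | planted source |
|---|---|---|
| $\mathcal R^=$ | $A^=$, with $H=\emptyset$ | $B^=$ |
| $\mathcal R^{\ne}$ | $A^{\ne}\cup\{12\}$, with $H=\{12\}$ | $B^{\ne}$ |

*Every edge of $H$ lies within a batch. With high probability, $H$ has maximum degree at most $2m$ and at most $2km^2$ edges, and every batch has size at most $N^{4\alpha+4\eta}$.*

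*Proof.* Call a source pair *forced* if it is the root pair or lies in the planted clique. Let $H$ consist of the variable pairs linked to a forced pair. Linked variables have different labels and lie in a common batch.

Condition on the labels, the colours and the forced pairs, and suppose there is no abort. The clones of forced pairs all equal one. The other source indicators are independent Bernoulli($\gamma$) variables, so their clones are independent Bernoulli($\gamma^{1/c}$) variables. No clone is used twice. Hence every pair of $H$ is an edge, and all other pairs are edges independently with probability $q$. By Proposition 5, aborting changes the joint law by $o(1)$.

*Null source.* Only the root pair is forced. It is linked to $\{1,2\}$ in $\mathcal R^{\ne}$ and not in $\mathcal R^=$. Its expected number of other links is $O(m^2/k)=o(1)$. The first column follows by renaming labels.

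*Planted source.* Condition on the clique and write its vertex set as $\{(v,j(v)):v\in S\}$. Here $|S|=k$, $1,2\in S$ and $j(1)=j(2)=1$. Fix a bijection $\pi:[k]\to S$ and define
$$z_i'=\pi\big(\chi_{j(z_i)}(i)\big)\quad\text{if }z_i\in S,\qquad z_i'=z_i\quad\text{otherwise}.$$
Labels and colours are drawn independently of the clique. So, before the conditioning in Step 1, $(z,z')$ has the law of Definition 3.

By Step 2, a pair belongs to $H$ exactly when its $z$-labels differ and its $z'$-labels agree. Therefore
$$A_z\cup H=A_z\cup A_{z'}.$$
The conditioning in $\mathcal R^=$ is $z_1=z_2=1$. That in $\mathcal R^{\ne}$ is $z_1=1$, $z_2=2$, $z_1'=z_2'$. Symmetry among the labels in $S$ gives the second column.

Finally, by Chernoff's bound, each of the $k$ classes of $z'$ with label in $S$ has size at most $2m$ with high probability. This bounds the degrees and the number of edges of $H$. The batches of variables with $z_i\le K_0$ have mean size $O(K_0m/k)$ in the standard case and $O(K_0m)$ in the partite case. Both are at most $N^{4\alpha+3\eta+o(1)}$, and Chernoff's bound applies again. ∎

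## 5 Hardness of clustering

### 5.1 Planted colouring

The first theorem says that no efficient test can tell whether two given adjacent vertices have the same label.

**Theorem 1.** *Under the assumption of either case, with $q$ and $\gamma$ related by (4),*
$$\mathsf G_q(A^=)\approx\mathsf G_q(A^{\ne}\cup\{12\}).$$
*In particular, this holds for every constant $q\in(0,1)$ if the conjecture holds at every constant density.*

*Proof.* Run either procedure and return $G^\circ\cup A_z$. Propositions 4 and 6 give
$$\mathsf G_q(A^=)\approx\mathsf G_q(B^=),\qquad\mathsf G_q(B^{\ne})\approx\mathsf G_q(A^{\ne}\cup\{12\}).$$
Proposition 3 joins the two relations. ∎

### 5.2 From graphs to correlated variables

We first turn bits into Gaussians, by the device used in [Ma and Wu, 2015; Brennan et al., 2018].

**Proposition 7.** *Fix $q\in(0,1)$ and let $0\le\lambda=o(1/\sqrt{\log N})$. There is an efficient map, not depending on $H$, that takes $\mathsf G_q(H)$ to within TV distance $o(1)$ of independent variables $W_{ij}\sim\mathcal N(\lambda H_{ij},1)$, $i>j$. The error bound is uniform in $H$.*

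*Proof.* Let $\varphi$ be the standard normal density. Let $\psi$ be the density of $\mathcal N(\lambda,1)$ conditioned on $|x-\lambda|\le4\sqrt{\log N}$. For large $N$,
$$\psi/\varphi\le(1+o(1))\exp\big(4\lambda\sqrt{\log N}+\lambda^2/2\big)\le1/q.$$
Map an edge to a sample from $\psi$, and a non-edge to a sample from $(\varphi-q\psi)/(1-q)$. A pair outside $H$ then has density $\varphi$. A pair in $H$ is within $2N^{-8}$ of $\mathcal N(\lambda,1)$. Both densities can be sampled by rejection with constant acceptance probability, and stopping after $N$ trials adds an exponentially small error. ∎

Next we turn mean shifts into correlations. Brennan and Bresler [2019] do this by comparing Wishart and Gaussian matrices, when $T$ exceeds the cube of the dimension. We use Bartlett's decomposition, which is exact when $H$ is empty and has an error governed by the number of edges.

**Proposition 8.** *Let $H$ have $\nu\le T$ vertices, $e$ edges and maximum degree $d\le\sqrt T/2$. Let $0\le\lambda\le1$ and $\tau=\lambda/\sqrt T$. Let $L$ be lower triangular with independent entries, where $L_{ij}\sim\mathcal N(\lambda H_{ij},1)$ for $i>j$, and $L_{ii}$ has the chi distribution with $T-i+1$ degrees of freedom. Let $U$ be an independent uniform $\nu\times T$ matrix with orthonormal rows. Then*
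$$\mathrm{KL}\big(\mathrm{Law}(LU)\,\big\|\,\mathsf N_\tau(H)\big)=O\big(e(\nu+d^2)/T\big),$$
*with an absolute implied constant.*

*Proof.* Let $P_0$ be the law of $L$ when $\lambda=0$. By Bartlett's decomposition, $LU$ is then a standard Gaussian matrix. Put $\Gamma=I+\tau H$ and $\Theta=I-\Gamma^{-1}$, and note that $\|\tau H\|\le1/2$.

The density of $\mathsf N_\tau(H)$ relative to the standard Gaussian law depends only on the Gram matrix of the rows. So the target is the law of $LU$ when $L$ has $P_0$-density
$$(\det\Gamma)^{-T/2}\exp\big(\tfrac12\operatorname{tr}(\Theta LL^\top)\big).$$
Our $L$ has $P_0$-density $\exp(\lambda\sum_{i>j}H_{ij}L_{ij}-\lambda^2e/2)$, whose logarithm has mean $\lambda^2e/2$.

Let $E$ be the strictly lower triangular part of $H$, and let $D=\operatorname{diag}(\mathbb EL_{ii})$. Then
$$\mathbb E\,LL^\top=TI+\lambda(ED+DE^\top)+\lambda^2EE^\top.$$
The divergence therefore equals
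$$\frac{\lambda^2e}2+\frac T2(\log\det\Gamma-\operatorname{tr}\Theta)-\lambda\operatorname{tr}(\Theta ED)-\frac{\lambda^2}2\operatorname{tr}(\Theta EE^\top). \tag{5}$$

If $H$ has $t$ triangles, then
$$\operatorname{tr}H^2=2e,\quad\operatorname{tr}(HE)=e,\quad\operatorname{tr}H^3=6t,\quad\operatorname{tr}(H^2E)=3t,\quad\operatorname{tr}(HEE^\top)=2t.$$
We also have $\|H\|,\|E\|\le d$ and $\|E\|_F=\sqrt e$. A chi variable has variance at most one, so $\|D-\sqrt TI\|\le\nu/\sqrt T$. The Neumann series gives
$$\|\Theta\|_F=O(\tau\sqrt e),\qquad\|\Theta-\tau H\|_F=O(\tau^2d\sqrt e),\qquad\|\Theta-\tau H+\tau^2H^2\|_F=O(\tau^3d^2\sqrt e).$$
Finally, $\log(1+x)-x/(1+x)=x^2/2-2x^3/3+O(x^4)$ for $|x|\le1/2$. Together with the Cauchy–Schwarz inequality, these facts yield
$$\begin{aligned}
\tfrac T2(\log\det\Gamma-\operatorname{tr}\Theta)&=\tfrac12\lambda^2e-2\lambda^3t/\sqrt T+O(ed^2/T),\\
\lambda\operatorname{tr}(\Theta ED)&=\lambda^2e-3\lambda^3t/\sqrt T+O(e(\nu+d^2)/T),\\
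\tfrac12\lambda^2\operatorname{tr}(\Theta EE^\top)&=\lambda^3t/\sqrt T+O(ed^2/T).
\end{aligned}$$
Both the edge terms and the triangle terms cancel in (5). ∎

We can now prove the main result. It needs the conjecture at only one density, for instance $\gamma=1/2$.

**Theorem 2.** *Let $m=N^{\alpha+o(1)}$ and $\rho=N^{-\beta+o(1)}$ with $\beta>4\alpha>0$. For some $\gamma\in(0,1)$, assume either PC($\gamma$) and $\alpha<1/5$, or partite-PC($\gamma$) and $\alpha<1/4$. If $T=o(\rho^{-2}/\log N)$, then*
$$\mathsf N_\rho(A^=)\approx\mathsf N_\rho(A^{\ne}).$$
*That is, no efficient test decides whether two given variables share a cluster with non-vanishing advantage.*

*Proof.* A test can discard observations, so we may assume $T\ge\rho^{-2}/\log^2N$. Then $T=N^{2\beta+o(1)}$. Choose $\eta$ in Section 4 so that also $8\alpha+5\eta<2\beta$. Put $\tau=\rho/(1-\rho)$ and $\lambda=\tau\sqrt T=o(1/\sqrt{\log N})$.

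Given a source graph, run $\mathcal R^=$ or $\mathcal R^{\ne}$, and convert $G^\circ$ into $W$ by Proposition 7. In each batch, form the matrix $LU$ of Proposition 8, using the entries of $W$ below the diagonal and fresh randomness for the rest. Assemble the rows into $Y\in\mathbb R^{N\times T}$. None of these steps uses $H$.

Condition on $H$, $z$ and the batches. By Proposition 6, with high probability the hypotheses of Proposition 8 hold in every batch, and no edge of $H$ joins two batches. Divergences add over independent batches, and their sum is
$$O\Big(\frac{km^2\,(N^{4\alpha+4\eta}+m^2)}T\Big)=N^{8\alpha+5\eta-2\beta+o(1)}=o(1).$$
By Pinsker's inequality, $Y$ is within TV distance $o(1)$ of $\mathsf N_\tau(H)$.

Draw fresh standard Gaussian vectors $F_1,\dots,F_K$ and return
$$X_i=\sqrt\rho\,F_{z_i}+\sqrt{1-\rho}\,Y_i.$$
When $Y\sim\mathsf N_\tau(H)$, the columns of $X$ are independent Gaussians with covariance
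$$\rho(I+A_z)+(1-\rho)(I+\tau H)=I+\rho(A_z\cup H),$$
because $A_z$ and $H$ are edge-disjoint.

For $\mathcal R^{\ne}$ with the null source, $H=\{12\}$. Removing this one mean shift from $W$ costs at most $\lambda=o(1)$ in TV, so the output is within $o(1)$ of $\mathsf N_\rho(A^{\ne})$. Propositions 3, 4 and 6 now give
$$\mathsf N_\rho(A^=)\approx\mathsf N_\rho(B^=)\approx\mathsf N_\rho(B^{\ne})\approx\mathsf N_\rho(A^{\ne}).\qquad∎$$

### 5.3 From pairs to partitions

**Corollary 1.** *Under the hypotheses of Theorem 2, every efficient estimator in the correlation block model has accuracy tending to zero in probability. The same holds for planted colouring under the hypotheses of Theorem 1.*

*Proof.* Suppose that, along a subsequence, an estimator has accuracy at least $\delta$ with probability at least $\delta$, for a constant $\delta>0$. Randomly permute the variables before running it, and undo the permutation afterwards, so that all pairs play the same role. Call an estimated cluster small if it has at most $4m/\delta$ members. Consider the test that accepts when variables 1 and 2 share a small estimated cluster.

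At most $\delta K/4$ estimated clusters are not small. When the true partition is balanced, each contains at most $2m$ correctly labelled variables. So, with probability at least $\delta-o(1)$, the small clusters contain at least $\delta N/2$ correctly labelled variables.

By Cauchy–Schwarz, at least $\delta^2N^2/(4K)-N$ ordered pairs of distinct variables then share both a true cluster and a small estimated cluster. Since $\Pr(z_1=z_2)=1/K$,
$$\Pr(\text{accept}\mid z_1=z_2)\ge\delta^3/4-o(1).$$

The unconditional acceptance probability is at most $4m/(\delta(N-1))=o(1)$. It remains $o(1)$ given $z_1\ne z_2$. In the graph model it also remains $o(1)$ given that $z_1\ne z_2$ and $12$ is an edge, an event of probability $q-o(1)$. This contradicts the respective theorem. ∎

Two other models are covered directly.

- **Spherical Gaussian mixtures.** In (1), the squared distances between centres, divided by the noise variance, are all $\Delta^2=(2+o(1))\rho T$ with high probability. In the range of Theorem 2, clustering an equal-weight mixture in dimension $T$ is therefore hard for $\Delta^2=o(\sqrt{T/\log N})$. Up to logarithms, this is the low-degree threshold of Even et al. [2024; 2025].
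- **Stochastic block models.** Fix constants $0<p_{\rm out}<p_{\rm in}\le1$. Take planted colouring with $q=p_{\rm out}/p_{\rm in}$ and keep each edge with probability $p_{\rm in}$. The result is the stochastic block model with these edge probabilities, which inherits the conclusion of Corollary 1.

A smaller polynomial gap persists for larger clusters.

**Corollary 2.** *Let $0<\alpha'<1/3$ under PC($\gamma$), or $0<\alpha'<2/5$ under partite-PC($\gamma$). There are parameters with $m=N^{\alpha'+o(1)}$, $m\rho\to0$ and $T\ge N^{\Omega(1)}/(m\rho^2)$ for which every efficient algorithm has exact recovery probability $o(1)$ on some balanced partition.*

*Proof.* Start from the model of Theorem 2 with $T=\lfloor\rho^{-2}/\log^2N\rfloor$. Let $b=\lfloor m^s\rfloor$ with $0\le s<1$. Adjoin to each row $b-1$ independent $\mathcal N(0,(1-\rho)I)$ rows. Multiply these $b$ rows by an orthogonal matrix whose first column is $\mathbf 1/\sqrt b$, and rescale to unit variance.

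By (1), this gives $bN$ variables with correlation $\rho'\sim\rho/b$ inside clusters of mean size $m'=bm$. The new partition is balanced with high probability. Recovering it would recover the original one, contrary to Corollary 1.

We have $m'\rho'\to0$ and $Tm'\rho'^2\sim m/(b\log^2N)=N^{\Omega(1)}$. The new exponent is $\alpha'=\alpha(1+s)/(1+\alpha s)$, which takes every value in the stated ranges. ∎

## 6 Discussion

Assuming planted clique, the minimax rate for variable clustering cannot be attained efficiently, even with Gaussian data, equal noise levels and clusters of nearly equal size. In the range of Theorem 2, the number of observations needed by efficient methods is $\rho^{-2}$ up to logarithms.

The result does not cover the whole conjectured hard region. We leave the following questions open:

- **Larger clusters.** Low-degree bounds predict that linkage remains optimal up to logarithms for all $\alpha<1/2$. We prove this for $\alpha<1/5$, or $\alpha<1/4$ under the partite conjecture. The limit comes from fitting about $km^2$ hidden pairs onto about $k^2$ clique edges, which requires $k\gtrsim m^2$.
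- **Stronger correlations.** The condition $\beta>4\alpha$ comes from Proposition 8. Our argument gives nothing for constant $\rho$.
- **Few clusters.** Corollary 2 needs $K$ to be a large power of $N$. A reduction for slowly growing $K$ seems to need another idea.
- **Logarithmic factors.** A factor of order $\log^2N$ separates Proposition 1 from Theorem 2.
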